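# Random Search without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Mi2P, the two-point random search of Chayti et al. [2026a], needs smoothness at all. Mi2P is the stochastic three-point method (STP) without the option of staying in place, and we show that this difference changes what the method can solve. On a convex $G$-Lipschitz function, unmodified Mi2P reaches accuracy $\varepsilon$ after at most $\pi dG^2R^2/\varepsilon^2$ comparisons in expectation, where $R$ is the initial distance to a minimizer. STP can require $\exp(\Omega(\min\{d,GR/\varepsilon\}))$ iterations under every step-size rule. The upper bound follows from a sharp isoperimetric estimate showing that linear functions are the worst case for the drift of Mi2P, and it extends to discontinuous objectives. For nonsmooth weakly convex functions we obtain $\mathcal O(d/\varepsilon^4)$ comparisons. With $\delta$-inexact feedback, the convex accuracy floor is $\widetilde{\mathcal O}(\sqrt{d\delta})$. Probing farther than one steps lowers it to $\widetilde{\mathcal O}(d^{1/4}\sqrt\delta)$, which is nearly optimal in high dimension even for methods that see function values. Finally, Lipschitz continuity alone is not enough: Mi2P can climb forever.

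## 1 Introduction

Many objectives optimized without derivatives have kinks. Examples include absolute-error losses, worst-case costs and exact penalties.

The two main families of zeroth-order methods fare very differently on such objectives. *Gradient-approximation* methods cope well, because a finite difference estimates the gradient of a smoothed objective without bias [Nesterov and Spokoiny, 2017, Shamir, 2017]. *Direct-search* methods keep only the sign of the difference, which destroys this identity. At a kink, the improving directions may also have exponentially small measure.

STP [Bergou et al., 2020] moves to the best of $x_t$ and $x_t\pm\eta s_t$ for a random direction $s_t$. Chayti et al. [2026a] removed $x_t$ from the comparison. They call the resulting method Mi2P, analyze it under $(L_0,L_1)$-smoothness, and note that it saves one evaluation in three. The removal has another effect: Mi2P must move even when both trial points are worse than $x_t$. It therefore cannot stall at a kink, but nothing in the smooth analysis says that it moves in a useful direction there. We show that it does, and that it drifts at least as fast as on a linear function.

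**Contributions.** Table 1 collects the main rates.

- **A sharp drift bound.** If a direction decreases $f$ throughout the probed ball, the expected step of Mi2P has a definite component in that direction. The bound is attained by linear functions (Lemma 3.5).
- **Convex and ordinal objectives.** One comparison per step achieves the rate known for two function values per step, with no logarithmic loss and no regularity of the level sets (Theorem 4.1).
- **Nonconvex objectives.** For weakly convex functions, the number of comparisons is of order $d$ times the iteration count of the subgradient method (Theorem 4.3).
- **Helper feedback and subsampling.** The Lipschitz guarantees survive inexact comparisons. A wider probe attains a nearly optimal noise tolerance (Section 5).
- **An exponential separation.** STP is exponentially slower than Mi2P on an explicit norm, from a full-dimensional set of starting points (Theorem 6.1).
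- **A limit.** Mi2P can ascend at a linear rate on a Lipschitz function that has a global descent direction (Proposition 7.1).

Table 1: Query complexities. Accuracy is the function gap $\varepsilon$ for convex objectives, a level-set distance $r$ for ordinal ones, and the Moreau-envelope gradient norm $\varepsilon$ for weakly convex ones.

| Method | Feedback | Objective | Complexity |
|---|---|---|---|
| Shamir [2017] | values | convex, Lipschitz | $\mathcal O(dG^2R^2/\varepsilon^2)$ |
| Scheinberg and Xiong [2026] | comparisons | convex preference, regular level sets | $\widetilde{\mathcal O}(dR^2/r^2)$ |
| STP (Theorem 6.1) | comparisons | convex, Lipschitz | $\exp(\Omega(\min\{d,GR/\varepsilon\}))$ |
| **Mi2P** (Theorem 4.1) | comparisons | Assumption 3.1, no regularity | $\pi dR^2/r^2$ |
| **Mi2P** (Corollary 4.2) | comparisons | convex, Lipschitz | $\pi dG^2R^2/\varepsilon^2$ |
| **Mi2P** (Theorem 4.3) | comparisons | weakly convex, Lipschitz | $\mathcal O(d\rho G^2F_0/\varepsilon^4)$ |

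## 2 Related Work

**Comparisons on smooth objectives.** The analyses of Bergou et al. [2020] and Chayti et al. [2026a] use a Taylor bound along each trial step. Saha et al. [2021] study the same antipodal comparison as Mi2P, with a separate probe radius, for smooth convex functions. The faster methods of Richtárik and Mahran [2026] and Wang et al. [2026] also assume smoothness.

**Comparisons without smoothness.** The closest result is that of Scheinberg and Xiong [2026]. They estimate normals to level sets and use $\widetilde{\mathcal O}(dR^2/r^2)$ comparisons, assuming tangent balls to the level sets and a growth condition on their radii. For unconstrained continuous objectives, Theorem 4.1 removes both assumptions and the logarithms.

A comparison is also a membership query to a sublevel set, and Lee et al. [2018] obtain a separating hyperplane from $\widetilde{\mathcal O}(d)$ such queries. One would therefore expect the exponents in $d/\varepsilon^2$ from a purpose-built method. That route needs high-precision bisection and does not analyze random search.

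For nonsmooth random polling, the bound of Palmieri et al. [2026] contains a factor $\varepsilon^{1-d}$. Chayti et al. [2026b] handle general Lipschitz functions by recovering magnitudes from a known noise link, which excludes exact signs. We know of no earlier polynomial bound for the sign update on general Lipschitz convex or weakly convex functions.

**Borrowed tools.** The distance potential, and its conversion to function values, come from normalized subgradient methods [Nesterov, 2004, Grimmer, 2019]. The Moreau-envelope potential is due to Davis and Drusvyatskiy [2019]. Shamir [2017] uses concentration of measure to bound the variance of a symmetric difference; we use isoperimetry to bound the mean of the sign update from below. The sharp ridge of Section 6 is a classical test case for evolution strategies [Beyer, 2001]. The noise threshold $\varepsilon^2/\sqrt d$ for value oracles is due to Risteski and Li [2016].

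## 3 Algorithmic Framework

We minimize a Borel function $f:\mathbb R^d\to\mathbb R$ with $d\ge3$, and write $f^\star=\inf f$. Balls $B(x,r)$ are closed and Euclidean, and $a_\pm=\max\{\pm a,0\}$.

### 3.1 Objectives

Our first condition depends only on the order that $f$ induces.

**Assumption 3.1** (Descent toward a ball)**.** There are a ball $B(z,r)$ and a level $\ell$ such that $f\le\ell$ on $B(z,r)$ and
$$f\big((1-\lambda)y+\lambda p\big)<f(y)\qquad\text{whenever } f(y)>\ell,\ p\in B(z,r),\ \lambda\in(0,1].$$

Every convex function satisfies this for every ball and every $\ell\ge\max_{B(z,r)}f$. The condition is preserved by strictly increasing transformations of $f$, including discontinuous ones.

**Assumption 3.2** (Weak convexity)**.** The function $f$ is $G$-Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, and $F_0:=f(x_0)-f^\star<\infty$.

Under Assumption 3.2 we measure stationarity through the Moreau envelope
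$$\hat f(x)=\min_z\{f(z)+\rho\|z-x\|^2\}.$$
If $\hat x$ is the minimizer, then $\nabla\hat f(x)=2\rho(x-\hat x)\in\partial f(\hat x)$ [Davis and Drusvyatskiy, 2019]. Here $\partial f$ is the Clarke subdifferential.

### 3.2 Random directions

Outside Section 5, $s_t$ has the uniform law $\sigma$ on $\mathbb S^{d-1}$. Its exploration constant $\mu=\mathbb E|\langle s_t,e_1\rangle|$ satisfies $\sqrt{2/(\pi d)}\le\mu\le1/2$. Section 5 uses $s_t\sim\mathcal N(0,I_d/d)$.

### 3.3 Algorithm

**Algorithm 1** Two-point random search

**Require:** $x_0$, step size $\eta$, probe radius $\alpha$ (Mi2P is the case $\alpha=\eta$)

1. **for** $t=0,1,2,\dots$ **do**
2. draw $s_t$ and set $x_t^\pm=x_t\pm\alpha s_t$
3. obtain estimates $M_t^\pm$ of $f(x_t^\pm)$
4. set $v_t=-\operatorname{sign}(M_t^+-M_t^-)\,s_t$ and $x_{t+1}=x_t+\eta v_t$
5. **end for**

We take $\operatorname{sign}(0)=1$. Outside Section 5, $\alpha=\eta$ and $M_t^\pm=f(x_t^\pm)$. Keeping track of the best iterate costs one more comparison per step.

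### 3.4 Drift bound

Without smoothness, a single comparison need not agree with any particular subgradient. We therefore study pairs of possible steps. Suppose Mi2P could take either of the steps $v,v'$ from $x$. Both differences
$$(x-\eta v)-(x+\eta v')\qquad\text{and}\qquad(x-\eta v')-(x+\eta v)$$
equal $-\eta(v+v')$. If this displacement decreased $f$ in both cases, we would have
$$f(x+\eta v)\le f(x-\eta v)<f(x+\eta v')\le f(x-\eta v')<f(x+\eta v),\tag{1}$$
which is impossible. So $-(v+v')$ never lies in a cone of descent directions.

For a unit vector $u$ and $\theta\in(0,1)$, let
$$C(u,\theta)=\{h:\langle h,u\rangle>\sqrt{1-\theta^2}\,\|h\|\}.$$
The next lemma shows that the restriction on pairs limits how much of the step distribution can point backward.

**Lemma 3.3** (Hemispheres are extremal)**.** *Let $S\subseteq\mathbb S^{d-1}$ be measurable, with $-(v+v')\notin C(u,\theta)$ for all $v,v'\in S$. Then*
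$$\int_S\langle s,u\rangle_-\,d\sigma(s)\le\frac{\mu(1-\theta)}4.$$

**Definition 3.4** (Margin)**.** Let $f$ be $G$-Lipschitz. A unit vector $u$ has *margin* $\theta>0$ on a ball if $\langle g,u\rangle\le-\theta G$ for all $y$ in the ball and all $g\in\partial f(y)$.

**Lemma 3.5** (Drift bound)**.** *If $u$ has margin $\theta$ on $B(x_t,\eta)$, then $\mathbb E[\langle v_t,u\rangle\mid x_t]\ge\mu\theta$.*

Both lemmas are proved in Appendix B. Equality holds in Lemma 3.5 for $f=\langle g,\cdot\rangle$ with $\|g\|=G$ and $\langle g,u\rangle=-\theta G$. At a given margin, no arrangement of kinks gives a smaller drift than a linear function does.

## 4 Exact Comparisons

### 4.1 Convex and ordinal objectives

**Theorem 4.1.** *Under Assumption 3.1, let $R\ge\|x_0-z\|$ and $\tau=\min\{t:f(x_t)\le\ell\}$. If $\eta\le\mu r/(1+2\mu)$, then*
$$\mathbb E\tau\le\frac{R^2}{\mu r\eta}.$$
*For the largest permitted step size, $\mathbb E\tau\le(1+2\mu)R^2/(\mu r)^2\le\pi dR^2/r^2$.*

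**Corollary 4.2.** *Let $f$ be convex with a minimizer $x^\star\in B(x_0,R)$.*

1. *If $f$ is $G$-Lipschitz and $\eta=\mu\varepsilon/((1+2\mu)G)$, then Mi2P reaches $f(x_t)\le f^\star+\varepsilon$ within $\pi dG^2R^2/\varepsilon^2$ iterations in expectation.*
2. *If $\eta=2R/\sqrt T$, then with probability at least $3/4$,*
$$\min_{t\le T}f(x_t)\le\max\big\{f(y):\|y-x^\star\|\le R\sqrt{8\pi d/T}\big\}.$$

Appendix C.1 contains the proofs.

**A step size that ignores smoothness.** Part 2 uses no regularity parameter. If $f$ is also $(L_0,L_1)$-smooth in the sense of Chayti et al. [2026a], their inequality (2) gives $f\le f^\star+\frac12L_0e^{L_1r}r^2$ on $B(x^\star,r)$. Hence $T=\mathcal O(dR^2(L_0/\varepsilon+L_1^2))$ iterations suffice without knowledge of $L_0$ or $L_1$.

### 4.2 Weakly convex objectives

**Theorem 4.3.** *Under Assumption 3.2, let $\eta=\mu\varepsilon^2/(48\rho G)$.*

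1. *The first $t$ with $\|\nabla\hat f(x_t)\|\le\varepsilon$ has expectation $\mathcal O(d\rho G^2F_0/\varepsilon^4)$.*
2. *Set $y_0=x_0$ and $m=\lceil1152\,G^2/(\mu\varepsilon)^2\rceil$. Let $y_{j+1}$ be the best point of an $m$-step run started at $y_j$, including $y_j$ itself. Then*
$$\frac1J\sum_{j<J}\mathbb E\|\nabla\hat f(y_j)\|^2\le\varepsilon^2+\frac{64\rho F_0}J.$$

See Appendix C.2 for the proof. Part 1 concerns the unmodified method. Part 2 provides a single output, a uniformly random $y_j$, at the same order of cost. Thus monotonicity can safely be enforced once every $\Theta(dG^2/\varepsilon^2)$ steps. Section 6 shows what happens when it is enforced at every step.

## 5 Inexact Feedback and Subsampling

In this section $s_t\sim\mathcal N(0,I_d/d)$. Following Chayti et al. [2026a], we measure noise by the error of the difference,
$$\Delta_t=(M_t^+-M_t^-)-\big(f(x_t^+)-f(x_t^-)\big).$$
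Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before $s_t$ is drawn.

**Lemma 5.1** (Noisy drift bound)**.** *Suppose $u$ has margin $\theta$ on $B(x_t,r)$, and let*
$$\beta=\mathbb P_t\big(\alpha\|s_t\|>r\ \text{ or }\ |\Delta_t|>\theta G\alpha/\sqrt d\big).$$
*Then $\mathbb E_t\langle v_t,u\rangle\ge(\theta/6-2\sqrt\beta)/\sqrt d$.*

The errors may be biased and may depend on $s_t$. We treat two settings together, with the following parameters.

| Setting | $\varepsilon$-solution | $r$ | $R$ | $\theta_0$ |
|---|---|---|---|---|
| convex, $G$-Lipschitz | $f(x)\le f^\star+\varepsilon$ | $\varepsilon/(3G)$ | at least $\lVert x_0-x^\star\rVert$ | $\varepsilon/(9GR)$ |
| Assumption 3.2 | $\lVert\nabla\hat f(x)\rVert\le\varepsilon$ | $\varepsilon^2/(16\rho G)$ | $\sqrt{F_0/\rho}$ | $\varepsilon/(8G)$ |

We may assume $\theta_0<1$, since otherwise $x_0$ is an $\varepsilon$-solution. Put $\beta_0=\theta_0^2/1152$ and $K=1+\sqrt{2\log(1/\beta_0)/d}$.

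**Theorem 5.2.** *In either setting, let $\eta\le r/(12\sqrt d)$ and $\alpha\le r/K$. Suppose that*
$$\mathbb P_t\big(|\Delta_t|>\theta_0G\alpha/\sqrt d\big)\le\beta_0\quad\text{for all }t.\tag{2}$$
*With probability at least $2/3$, Algorithm 1 visits an $\varepsilon$-solution within $60\sqrt d\,R^2/(\eta r)$ iterations. For the largest permitted $\eta$, this is $720\,dR^2/r^2$.*

**Corollary 5.3.** *Condition (2) holds in each of the following cases.*

1. *(Helper.) The signal $h$ satisfies $\mathbb E|h(x)-h(y)-f(x)+f(y)|\le\delta$ for all $x,y$, with $\delta\le\theta_0G\alpha/(4\sqrt d)$. The difference $M_t^+-M_t^-$ is the median of an odd number $k\ge8\log(1/\beta_0)$ of independent copies of $h(x_t^+)-h(x_t^-)$. One copy suffices if $h$ is deterministic.*
2. *(Subsampling.) The objective is $f=\mathbb Ef_\xi$ with $G$-Lipschitz components. The estimates $M_t^\pm$ average a common fresh minibatch of size $b\ge C\theta_0^{-2}\log^2(1/\beta_0)$, for an absolute constant $C$.*

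Appendix D proves these statements. The sign of a median is a majority vote, so part 1 uses only comparisons. With $\alpha=\eta$, part 2 gives $\widetilde{\mathcal O}(dG^4R^4/\varepsilon^4)$ evaluations in the convex setting and $\widetilde{\mathcal O}(d\rho G^4F_0/\varepsilon^6)$ in the weakly convex one. The components themselves need not be convex or smooth.

**From $\sqrt d$ to $d^{1/4}$.** In the convex setting, Mi2P has $\alpha=\eta=r/\max\{12\sqrt d,K\}$, so its accuracy floor is $\widetilde{\mathcal O}(\sqrt{dGR\delta})$. The step must be short to control the random walk, but the probe only has to stay in the ball where the margin holds. Taking $\alpha=r/K$ gives the floor
$$\widetilde{\mathcal O}\big(d^{1/4}\sqrt{GR\delta}\big)$$
with $\mathcal O(dG^2R^2/\varepsilon^2)$ iterations. In the weakly convex setting, the same choice gives the floor $\widetilde{\mathcal O}((\sqrt d\,\rho G\delta)^{1/3})$.

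The next statement is a version of the lower bound of Risteski and Li [2016]. Appendix D.4 includes a short proof for our unconstrained setting.

**Proposition 5.4.** *Let $G=R=1$ and suppose $\gamma:=\sqrt{2\log(4N+4)/d}\le\varepsilon\le1/4$. For every algorithm that observes $N$ values of $h$, there are a convex objective and a deterministic helper with $\delta=16\gamma\varepsilon^2$ on which it fails to output an $\varepsilon$-solution with probability at least $1/2$.*

For polynomial $N$ and $\varepsilon\gtrsim\sqrt{\log d/d}$, comparisons therefore tolerate as much noise as function values do, up to a factor $\mathcal O(\sqrt{\log d})$.

## 6 The Cost of the Third Point

We now allow STP any positive step sizes. Each $\eta_t$ may depend on $f$ and on the whole history, provided it is chosen before the uniform direction $s_t$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\theta\in(0,1]$ and*
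$$f(a,y)=\theta|a|+\|y\|,\qquad(a,y)\in\mathbb R\times\mathbb R^{d-1}.$$
*From any start with $1\le a_0\le2$ and $\|y_0\|\le1$, STP satisfies, for every $T\ge1$,*
$$\mathbb P\Big(\min_{t\le T}f(x_t)<\theta/2\Big)\le\frac14+4Te^{-c\min\{d,1/\theta\}}.$$

The proof appears in Appendix E. Here $G\le\sqrt2$ and $R\le\sqrt5$. For $\theta=1/d$ and $\varepsilon=\theta/3$, Mi2P needs $\mathcal O(d^3)$ iterations, while STP needs $e^{\Omega(d)}$.

**Why monotonicity hurts.** The accepted steps of STP mostly reduce $\|y\|$. It therefore reaches the ridge $y=0$ before it has moved far along it, and there almost every trial is rejected. The forced moves of Mi2P continually restore some distance from the ridge, while Lemma 3.5 keeps it drifting in the $a$ direction.

## 7 Limits of Lipschitz Continuity

Lemma 3.5 uses no convexity, so one might expect Theorem 4.3 to extend to all Lipschitz functions. The following example rules this out for a constant step size chosen in advance.

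**Proposition 7.1.** *For every $d\ge3$ there is $\kappa>0$ such that the following holds. For every $\eta>0$, there is a piecewise linear $242$-Lipschitz function with $\partial f/\partial x_2\equiv\kappa$ on which Mi2P satisfies*
$$\liminf_{t\to\infty}f(x_t)/t>0\quad\text{almost surely}.$$

Every convex combination of subgradients of this function has norm at least $\kappa$. Truncating it at a low enough level makes it bounded below and leaves the run unchanged with probability arbitrarily close to one. The construction, in Appendix F, is a ratchet: a narrow spike behind the iterate occasionally forces it up a wall in front.

## 8 Limitations

The proofs use rotation invariance, so they do not cover coordinate or Rademacher directions. Except in Theorem 4.3(2), the guarantees concern some visited point, and none concerns the last iterate. We prove no lower bound on the query complexity of general comparison methods. The subsampling rates exceed the exact-comparison rates by a factor $\widetilde{\mathcal O}(\varepsilon^{-2})$, and we do not know whether Mi2P must pay it. We report no experiments.

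## 9 Conclusion

Removing the current point from the comparison gives random search polynomial complexity on nonsmooth convex and weakly convex problems, where the three-point method can take exponential time. The reason is that antipodal comparisons constrain pairs of steps, and isoperimetry turns this constraint into the drift of a normalized subgradient method. It remains open which other direction distributions have this property.

# A Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following classical facts [Ledoux, 2001, Ball, 1997, Clarke, 1990].

- **Spherical isoperimetry.** Among subsets of a sphere with given positive measure, caps minimize the measure of every open geodesic neighborhood.
- **Gaussian isoperimetry.** If $Z$ is standard Gaussian, $F$ is $L$-Lipschitz and $F(Z)$ has median zero, then $\mathbb P(|F(Z)|\le y)\ge2\Phi(y/L)-1$.
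- **Tail bounds.** For $s\sim\sigma$ and a unit vector $u$, $\mathbb P(|\langle s,u\rangle|>\gamma)\le2e^{-d\gamma^2/2}$. For $Z\sim\mathcal N(0,I_d)$, $\mathbb P(\|Z\|>\sqrt d+y)\le e^{-y^2/2}$.
- **Lebourg's mean value theorem.** If $f$ is Lipschitz, then $f(y')-f(y)=\langle g,y'-y\rangle$ for some subgradient $g$ at a point of the segment $[y,y']$.

**Lemma A.1** (Stopping)**.** *Let $X_t\ge0$ be adapted, with $X_0$ deterministic, and let $\tau$ be a stopping time. Suppose $\mathbb E_tX_{t+1}\le X_t-c$ on $\{\tau>t\}$, where $c>0$. Then $\mathbb E\tau\le X_0/c$ and $\mathbb EX_\tau\le X_0$.*

*Proof.* Summing gives $\mathbb EX_{\tau\wedge n}+c\,\mathbb E[\tau\wedge n]\le X_0$. Let $n\to\infty$, using monotone convergence and Fatou's lemma. □

# B Proofs of the Drift Bounds

*Proof of Lemma 3.3.* Let $\nu$ be the uniform measure on the unit sphere of $u^\perp$, and fix a point $e$ of that sphere. For $t\in(0,1)$ define
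$$S_t=\{w\in u^\perp:\|w\|=1,\ \sqrt{1-t^2}\,w-tu\in S\},\qquad h_t=\frac{t\theta}{\sqrt{(1-t^2)(1-\theta^2)}}.$$
For $w,w'\in S_t$, the vector $2tu-\sqrt{1-t^2}(w+w')$ lies outside $C(u,\theta)$. This is equivalent to $\|w+w'\|\ge2h_t$. We claim that
$$\nu(S_t)\le\nu\{w:\langle w,e\rangle\ge h_t\}.\tag{3}$$

If $h_t>1$, then $S_t$ is empty. Otherwise $S_t$ and $-S_t$ are at geodesic distance at least $2\arcsin h_t$, so their open neighborhoods of radius $\arcsin h_t$ are disjoint. If (3) failed, a cap of measure $\nu(S_t)$ would have radius greater than $\arccos h_t$. By spherical isoperimetry, both neighborhoods would then have measure greater than $1/2$, a contradiction.

Let $n=\theta u+\sqrt{1-\theta^2}\,e$ and $H=\{s:\langle s,n\rangle\ge0\}$. The cap in (3) is exactly the corresponding slice of $H$. Integrating over $t$ and using $\int_Hs\,d\sigma=\frac\mu2n$, we obtain
$$\int_S\langle s,u\rangle_-\,d\sigma\le\int_H\langle s,u\rangle_-\,d\sigma=\frac12\int_H\big(|\langle s,u\rangle|-\langle s,u\rangle\big)\,d\sigma=\frac{\mu(1-\theta)}4.\qquad\square$$

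Since $v_t\in\{s_t,-s_t\}$ and both are uniform, every set $S$ as in Lemma 3.3 satisfies
$$\mathbb E_t\big[\langle v_t,u\rangle_-\mathbf 1\{v_t\in S\}\big]\le\frac{\mu(1-\theta)}2.\tag{4}$$

*Proof of Lemma 3.5.* Write $x=x_t$. Assume $\theta<1$, since the case $\theta=1$ follows by taking a limit.

For a subgradient $g$ on $B(x,\eta)$, the angle between $-g$ and $u$ is at most $\arccos\theta$. For $h\in C(u,\theta)$, the angle between $h$ and $u$ is less than $\arcsin\theta$. Hence $\langle g,h\rangle<0$. By the mean value theorem, $f(y+h)<f(y)$ whenever both points lie in the ball.

By (1), the set $S=\{v\in\mathbb S^{d-1}:f(x+\eta v)\le f(x-\eta v)\}$ satisfies the hypothesis of Lemma 3.3. It contains $v_t$, so (4) gives
$$\mathbb E_t\langle v_t,u\rangle=\mu-2\,\mathbb E_t\langle v_t,u\rangle_-\ge\mu\theta.\qquad\square$$

# C Exact Comparisons: Proofs

## C.1 Proofs of Theorem 4.1 and Corollary 4.2

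Fix $x=x_t$ with $f(x)>\ell$. Put $D=\|z-x\|$, which exceeds $r$, and set $u=(z-x)/D$ and $\theta=(r-\eta)/D$. Note that $\eta\le r/4$. Define
$$S=\{v\in\mathbb S^{d-1}:\ell<f(x+\eta v)\le f(x-\eta v)\}.$$

Suppose $v,v'\in S$ and $-(v+v')\in C(u,\theta)$. Let $e=-(v+v')/\|v+v'\|$ and $L=\langle z-x,e\rangle$. Then
$$L>\sqrt{D^2-(r-\eta)^2}\ge\sqrt{2r\eta-\eta^2}\ge2\eta,\qquad\|x+Le-z\|=\sqrt{D^2-L^2}<r-\eta.$$
Thus $p=x+\eta v'+Le$ lies in $B(z,r)$. The point $x-\eta v$ lies on the segment from $x+\eta v'$ to $p$, at parameter $\lambda=\eta\|v+v'\|/L\in(0,1]$. Assumption 3.1 gives $f(x-\eta v)<f(x+\eta v')$. Exchanging $v$ and $v'$ completes the contradiction (1). Hence (4) applies to $S$.

Now write
$$\|x_{t+1}-z\|^2=\big(D^2+\eta^2-2\eta D|\langle v_t,u\rangle|\big)+4\eta D\langle v_t,u\rangle_-.$$
The bracket is nonnegative, and $f(x_{t+1})>\ell$ implies $v_t\in S$. Therefore $X_t=\|x_t-z\|^2\mathbf 1\{f(x_t)>\ell\}$ satisfies
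$$\begin{aligned}\mathbb E_tX_{t+1}&\le D^2+\eta^2-2\eta D\mu+2\eta D\mu(1-\theta)\\&=X_t-\eta\big(2\mu r-(1+2\mu)\eta\big)\le X_t-\mu r\eta.\end{aligned}$$
Lemma A.1 proves the theorem.

For part 1 of the corollary, take $z=x^\star$, $r=\varepsilon/G$ and $\ell=f^\star+\varepsilon$. For part 2, take $z=x^\star$, $r=(1+2\mu)\eta/\mu$ and $\ell=\max_{B(z,r)}f$. Then $r\le R\sqrt{8\pi d/T}$ and $\mathbb E\tau\le R^2/\eta^2=T/4$. Markov's inequality completes the proof. □

## C.2 Proof of Theorem 4.3

Let $f$ be $G$-Lipschitz and $\rho$-weakly convex, allowing $\rho=0$. Take $w\in B(x,r)$ and $g\in\partial f(w)$. The subgradient inequality at $w$ and the Lipschitz bound give, for every $z$,
$$\langle g,z-x\rangle\le f(z)-f(x)+2Gr+\frac\rho2\big(\|z-x\|+r\big)^2.\tag{5}$$
For $\rho>0$, the problem defining $\hat f(x)$ is $\rho$-strongly convex. With $D=\|\hat x-x\|$, we therefore have
$$f(\hat x)\le f(x)-\tfrac32\rho D^2,\qquad\|\nabla\hat f(x)\|=2\rho D\le G.\tag{6}$$

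**Lemma C.1** (Potential)**.** *In either setting of Section 5, there is a function $\Psi\ge0$ with $\Psi(x_0)\le R^2/2$ and the following property. For each $x$ that is not an $\varepsilon$-solution, there are a unit vector $u$ and numbers $D,\theta>0$ such that:*

1. *$\Psi(x+h)\le\Psi(x)-D\langle u,h\rangle+\frac12\|h\|^2$ for all $h$;*
2. *$u$ has margin $\theta$ on $B(x,r)$, and $\theta D\ge r$;*
3. *$\theta\ge\theta_0$ if $\Psi(x)\le9R^2/2$.*

*Proof.* In the convex setting, take $\Psi=\frac12\|\cdot-x^\star\|^2$ and $Du=x^\star-x$. By (5), $\langle g,Du\rangle\le-\varepsilon+2Gr=-Gr$. So $\theta=r/D$ works, and it is at least $\theta_0$ when $D\le3R$.

In the weakly convex setting, take $\Psi=(\hat f-f^\star)/(2\rho)$ and $Du=\hat x-x$. Item 1 follows by using $\hat x$ as a candidate in the definition of $\hat f(x+h)$. Since $\varepsilon<2\rho D\le G$, we have $Gr\le\rho D^2/4$ and $\rho r\le G$. By (5) and (6),
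$$\langle g,Du\rangle\le-\rho D^2+2Gr+\rho Dr+\tfrac12\rho r^2\le-\rho D^2+3Gr\le-\tfrac14\rho D^2.$$
Thus $\theta=\rho D/(4G)$ satisfies items 2 and 3. □

*Part 1.* Here $\eta=\mu r/3$. Until an $\varepsilon$-solution is reached, Lemmas 3.5 and C.1 give
$$\mathbb E_t\Psi(x_{t+1})\le\Psi(x_t)-\eta\mu r+\tfrac12\eta^2=\Psi(x_t)-\tfrac5{18}\mu^2r^2.$$
By Lemma A.1, the expected time is at most $2R^2/(\mu r)^2=\mathcal O(d\rho G^2F_0/\varepsilon^4)$.

*Part 2.* Consider a run started at $y$ with $\|\nabla\hat f(y)\|>\varepsilon$. Put $z=\hat y$ and $D=\|z-y\|$, so that $\eta\le\mu\rho D^2/(12G)$. Let $\tau$ be the first time at which
$$f(x_t)\le f(y)-\tfrac14\rho D^2\qquad\text{or}\qquad\|x_t-z\|^2>2D^2.$$
For $t<\tau$, inequalities (5) and (6) show that every subgradient on $B(x_t,\eta)$ satisfies
$$\langle g,z-x_t\rangle\le-\tfrac54\rho D^2+2G\eta+\tfrac\rho2(\sqrt2D+\eta)^2\le-\tfrac14\rho D^2+3G\eta\le-\tfrac18\rho D^2.$$
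Lemma 3.5 then gives
$$\mathbb E_t\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\frac{\eta\mu\rho D^2}{4G}+\eta^2\le\|x_t-z\|^2-\frac{\eta\mu\rho D^2}{6G}.$$

By Lemma A.1, $\mathbb E\tau\le288G^2/(\mu\varepsilon)^2\le m/4$ and $\mathbb P(\|x_\tau-z\|^2>2D^2)\le1/2$. So with probability at least $1/4$, the run lowers $f$ by at least $\rho D^2/4=\|\nabla\hat f(y)\|^2/(16\rho)$ within $m$ steps.

Since $f(y_j)$ never increases, in all cases
$$\mathbb E\big[f(y_j)-f(y_{j+1})\mid y_j\big]\ge\frac{\|\nabla\hat f(y_j)\|^2-\varepsilon^2}{64\rho}.$$
Summing over $j<J$ proves the claim. □

# D Inexact Feedback: Proofs

## D.1 Proof of Lemma 5.1

*Extension.* Write $x=x_t$. Let $P$ be the support function of the set $\{g:\|g\|\le G,\ \langle g,u\rangle\le-\theta G\}$. The mean value theorem gives $f(y')-f(y)\le P(y'-y)$ on $B(x,r)$. Hence
$$\tilde f(y')=\min_{y\in B(x,r)}\{f(y)+P(y'-y)\}$$
agrees with $f$ on that ball. By subadditivity, $\tilde f(y+h)\le\tilde f(y)+P(h)$ everywhere. It follows that
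$$\psi(z)=\frac{\sqrt d}{2\alpha G}\Big[\tilde f\big(x+\alpha z/\sqrt d\big)-\tilde f\big(x-\alpha z/\sqrt d\big)\Big]$$
is odd and $1$-Lipschitz, and that $\psi(z+au)\le\psi(z)-\theta a$ for $a\ge0$.

*Thresholds.* For $w\in u^\perp$, let $\zeta(w)$ be the unique root of $a\mapsto\psi(w+au)$. Then $|\psi(w+au)|\ge\theta|a-\zeta(w)|$, so $\zeta$ is $(1/\theta)$-Lipschitz. It is also odd.

Write $\sqrt d\,s_t=W+Au$, where $W\in u^\perp$ and $A\in\mathbb R$ are independent standard Gaussians. By oddness, $\zeta(W)$ is symmetric. Gaussian isoperimetry gives
$$\mathbb P(|\zeta(W)|\le1/2)\ge2\Phi(\theta/2)-1\ge\theta\varphi(1/2).\tag{7}$$

*Backward steps.* Let $V=\sqrt d\,v_t$. Outside the event defining $\beta$, we have $\psi(V)\le\theta/2$. Moreover, $\psi(w+au)\le\theta/2$ implies $a\ge\zeta(w)-1/2$. We sum over the two possibilities $V=\pm\sqrt d\,s_t$ and apply Cauchy–Schwarz on the exceptional event:
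$$\begin{aligned}\mathbb E_t\langle V,u\rangle_-&\le2\,\mathbb E\big[A_-\mathbf 1\{A\ge\zeta(W)-\tfrac12\}\big]+\sqrt\beta\\&=2\varphi(0)-2\,\mathbb E\varphi\big((\tfrac12-\zeta(W))_+\big)+\sqrt\beta.\end{aligned}$$
Since $\mathbb E_t|\langle V,u\rangle|=2\varphi(0)$ and $\zeta(W)$ is symmetric,
$$\mathbb E_t\langle V,u\rangle\ge2\,\mathbb E\chi(|\zeta(W)|)-2\sqrt\beta,\qquad\chi(y):=\varphi(\tfrac12+y)+\varphi\big((\tfrac12-y)_+\big)-\varphi(0).$$

For $y\ge1/2$, we have $\chi(y)=\varphi(y+1/2)>0$. On $[0,1/2]$ the function $\chi$ decreases, because $a\varphi(a)$ increases on $[0,1]$. Thus $\chi\ge\varphi(1)$ on that interval. By (7),
$$2\,\mathbb E\chi(|\zeta(W)|)\ge2\varphi(1)\varphi(1/2)\,\theta=\frac{e^{-5/8}}\pi\,\theta\ge\frac\theta6.\qquad\square$$

## D.2 Proof of Theorem 5.2

Take $\Psi$ from Lemma C.1. Let $\tau$ be the first time at which $x_t$ is an $\varepsilon$-solution or $\Psi(x_t)>9R^2/2$.

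For $t<\tau$ we have $\theta\ge\theta_0$. Since $\mathbb P(\|s_t\|>K)\le\beta_0$, Lemma 5.1 applies with $\beta\le2\beta_0$, so that $2\sqrt\beta\le\theta/12$. Using $\theta D\ge r$ and $\mathbb E\|s_t\|^2=1$,
$$\mathbb E_t\Psi(x_{t+1})\le\Psi(x_t)-\frac{\eta r}{12\sqrt d}+\frac{\eta^2}2\le\Psi(x_t)-\frac{\eta r}{24\sqrt d}.$$
Lemma A.1 gives $\mathbb E\tau\le12\sqrt d\,R^2/(\eta r)$ and $\mathbb P(\Psi(x_\tau)>9R^2/2)\le1/9$. By Markov's inequality, the failure probability is at most $1/5+1/9<1/3$. □

## D.3 Proof of Corollary 5.3

*Helper.* Condition on $s_t$. By Markov's inequality, each copy has error above $4\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median has error above $4\delta$ with probability at most $e^{-k/8}\le\beta_0$. For a deterministic helper, $|\Delta_t|\le\delta$ always.

*Subsampling.* For fixed $\xi$, the function $s\mapsto f_\xi(x_t+\alpha s)-f_\xi(x_t-\alpha s)$ is odd and $2G\alpha$-Lipschitz. By Gaussian isoperimetry, its $L^p$ norm is $\mathcal O(\sqrt p\,G\alpha/\sqrt d)$ for $p\ge2$.

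For i.i.d. centered variables, symmetrization and Khintchine's inequality give $\|b^{-1}\sum_jX_j\|_p=\mathcal O(\sqrt{p/b})\,\|X_1\|_p$. Apply this conditionally on $s_t$ and integrate over $s_t$. The result is $\|\Delta_t\|_p=\mathcal O(pG\alpha/\sqrt{db})$. Taking $p=\log(1/\beta_0)$ and using $\mathbb P_t(|\Delta_t|>e\|\Delta_t\|_p)\le e^{-p}$ proves (2). □

## D.4 Proof of Proposition 5.4

Take $x_0=0$. For a unit vector $u$, define
$$P_u(x)=\max\{\langle g,x\rangle:\|g\|\le1,\ \langle g,u\rangle\le\gamma\},$$
$$f_u(x)=\max\{-2\varepsilon,\ -2\varepsilon\langle u,x\rangle,\ P_u(x)-3\varepsilon\}.$$
The function $f_u$ is convex and $1$-Lipschitz. Since $P_u(u)=\gamma\le\varepsilon$, it attains its minimum $-2\varepsilon$ at $u$.

Let $h_0(x)=(\|x\|-3\varepsilon)_+$ and $Q_u=\{x:|\langle u,x\rangle|\le\gamma\|x\|\}$. On $Q_u$ we have $P_u(x)=\|x\|$, and there are two cases.

- If $\|x\|\le4\varepsilon$, then $|f_u(x)-h_0(x)|\le8\gamma\varepsilon^2\le\varepsilon/2$.
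- If $\|x\|>4\varepsilon$, then $\|x\|-3\varepsilon\ge\|x\|/4\ge2\varepsilon\gamma\|x\|$, so $f_u(x)=h_0(x)$.

Thus $Q_u$ contains no $\varepsilon$-solution. The helper equal to $h_0$ on $Q_u$ and to $f_u$ elsewhere has difference error at most $16\gamma\varepsilon^2$.

Run the algorithm on $h_0$ and draw $u$ uniformly and independently. Its $N$ queries and its output all lie in $Q_u$ with probability at least $1-2(N+1)e^{-d\gamma^2/2}=1/2$. On that event, its run on the helper for $f_u$ is identical and fails. Averaging over $u$ gives the claim. □

# E Proof of Theorem 6.1

Let $m=\min\{d,1/\theta\}$ and $\gamma^2=c_0m/d$, where $c_0\le10^{-4}$ will be chosen below. We prove the theorem with $c=c_0/2$. The claim is trivial if $c_0m<1$, so we may assume
$$d\ge1/c_0,\qquad1/d\le\gamma^2\le c_0,\qquad\theta d\gamma^2\le c_0.$$
Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $c_0$.

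Write $x_t=(a_t,y_t)$ and $Y=\|y_t\|$, so that $Y\le f(x_0)\le3$. For a unit step $v$, let $p$ be its first coordinate and $q$ its component along $(0,-y_t/Y)$. If $Y=0$, use $e_2$ for that direction.

Let $E_t$ be the event that $|p|,|q|\le\gamma$ for $v=s_t$. Then $\mathbb P_t(E_t^c)\le4e^{-c_0m/2}$. Define
$$A_t=(a_t-a_{t+1})\,\mathbf 1\{a_t\ge1/2\}\,\mathbf 1_{E_t},\qquad\Gamma_t=f(x_t)-f(x_{t+1})\ge0.$$
We will show that
$$0\le\mathbb E_tA_t\lesssim c_0\,\mathbb E_t\Gamma_t,\qquad\mathbb E_tA_t^2\lesssim c_0\,\mathbb E_t\Gamma_t.\tag{8}$$

*Accepted steps.* Assume $a_t\ge1/2$ and write $\eta=\eta_t$. After a step $\eta v$, the second block has norm $Y'$, where
$$Y'^2=Y^2-2Y\eta q+\eta^2(1-p^2).$$
Acceptance requires $Y'\le Y+\theta\eta|p|$. Squaring gives $\eta(1-2p^2)\le2Y(q+|p|)$, which on $E_t$ forces $\eta\le8Y\gamma$. If this fails, then $A_t=0$ and (8) holds.

We may therefore assume $b:=\eta/(2Y)\le4\gamma$. In particular $\eta\le\min\{Y/2,1/2\}$, so the first coordinate stays nonnegative. Put $q_0(p)=b(1-(1+\theta^2)p^2)$. A difference of squares gives
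$$f(x_t)-f(x_t+\eta v)=\frac{2Y\eta\,\big(q-q_0(p)-\theta p\big)}{Y-\theta\eta p+Y'},\tag{9}$$
and the denominator lies in $[Y,3Y]$. By convexity, at most one of $\pm s_t$ strictly improves $f$. Ties have probability zero. Hence the accepted step has density $2$ with respect to $\sigma$ on the set $\{q>q_0(p)+\theta p\}$.

*Upper bounds.* Under $\sigma$, the pair $(p,q)$ has density $\varpi(p,q)$ proportional to $(1-p^2-q^2)_+^{(d-4)/2}$. Put $\varpi_0=\varpi(0,b)$.

Suppose $|p|\le\gamma$ and $q=q_0(p)+w$ with $w\ge-\theta\gamma$. Then
$$q_0(p)^2\ge b^2-p^2/2,\qquad2q_0(p)w\ge bw_+-2b\theta\gamma\ge bw_+-1/d.$$
Consequently $p^2+q^2\ge b^2+p^2/2+bw_+-1/d$, and
$$\varpi(p,q)\lesssim\varpi_0\exp\big(-dp^2/8-dbw_+/4\big).$$
Pairing $p$ with $-p$ gives
$$\mathbb E_tA_t=\eta\iint_{[-\gamma,\gamma]^2}|p|\,\mathbf 1\{|q-q_0(p)|\le\theta|p|\}\,\varpi\,dp\,dq\lesssim\eta\theta\varpi_0d^{-3/2},$$
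and this expression is nonnegative. Since $\theta\gamma\le4/(db)$ and $\eta/b=2Y\le6$, we also have
$$\mathbb E_tA_t^2\lesssim\eta^2\varpi_0d^{-3/2}\Big(\theta\gamma+\frac1{db}\Big)\lesssim\eta\varpi_0d^{-5/2}.$$

*Lower bound.* Let $\omega=1/(d\gamma)$, and consider the rectangle where $|p|\le d^{-1/2}$ and $b+2\omega\le q\le b+3\omega$. There $\theta|p|\le\omega$, so the decrease (9) is at least $2\eta\omega/3$. Also $p^2+q^2\le b^2+34/d$, so $\varpi\gtrsim\varpi_0$. Therefore
$$\mathbb E_t\Gamma_t\gtrsim\eta\varpi_0\omega^2d^{-1/2}=\eta\varpi_0d^{-5/2}\gamma^{-2}.$$
The two ratios in (8) are thus $\lesssim\theta d\gamma^2$ and $\lesssim\gamma^2$, respectively. This proves (8).

*Conclusion.* We have $\sum_t\Gamma_t\le3$. By (8) and Markov's inequality, $\sum_t\mathbb E_tA_t$ exceeds $1/4$ with probability $\mathcal O(c_0)$. By (8) and Doob's inequality, the same holds for $\sup_n\sum_{t<n}(A_t-\mathbb E_tA_t)$.

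Choose $c_0$ so that these two probabilities add up to at most $1/4$. Outside the two events, every partial sum of the $A_t$ is at most $1/2$. If $E_0,\dots,E_{T-1}$ also hold, induction gives $a_t\ge1/2$, and hence $f(x_t)\ge\theta/2$, for all $t\le T$. A union bound over the events $E_t^c$ finishes the proof. □

# F Proof of Proposition 7.1

Replacing $f$ by $\eta f(\cdot/\eta)$ reduces the claim to $\eta=1$. On $[0,5]$, define
$$\phi(a)=-a+\big(12-240|a-3.05|\big)_++\min\{6,\ 60(a-3.5)_+\},$$
and extend it by $\phi(a+5)=\phi(a)+1$. The second term is a spike on $[3,3.1]$, and the third is a wall on $[3.5,3.6]$. Set $f(x)=\phi(x_1)+\kappa x_2$. Let $a_t$ be the first coordinate of the iterate, and let $U=|\langle s_t,e_1\rangle|$.

*The case $\kappa=0$.* We have $\phi(a)=-a$ on $[-1.4,3]$, so every step from $[0,1]$ goes to the right. Steps have length at most $1$, and therefore $\lfloor a_t/5\rfloor$ never decreases.

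For every $a\in[0,5)$, there is a set of values $U\in[0.1,0.9]$ of length at least $0.05$ on which $\phi(a+U)<\phi(a-U)$:

- If $a\le3.3$, take $U\in[0.1,0.5]$ with $a+U\in[0,3]\cup[3.1,3.5]$.
- If $3.3<a\le3.9$, take $a-U\in[3.025,3.075]$, where the spike is at least $6$.
- If $a>3.9$, take $U\in[0.1,0.3]$.

The density of $U$ is bounded below on $[0.1,0.9]$. Each step therefore advances by at least $0.1$ with probability at least some $p=p(d)>0$. In every block of $50$ steps, $\lfloor a_t/5\rfloor$ increases with probability at least $p^{50}$. Since $|\phi(a)-\lfloor a/5\rfloor|\le12$, there is $N=N(d)$ such that $\mathbb E[\phi(a_N)-\phi(a_0)]\ge2$ from every start.

*Small $\kappa>0$.* The slopes of $\phi$ are $-1$, $239$, $-241$ and $59$. Any sum of two of them has absolute value at least $2$. Thus $U\mapsto\phi(a+U)-\phi(a-U)$ has a bounded number of linear pieces on $[0,1]$, each with slope at least $2$ in absolute value.

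The density of $U$ is bounded for $d\ge3$. Adding $\kappa x_2$ changes a comparison only if $|\phi(a+U)-\phi(a-U)|\le2\kappa$, which has probability $\mathcal O_d(\kappa)$ uniformly in $a$. Couple the perturbed and unperturbed walks for $N$ steps. For sufficiently small $\kappa=\kappa(d)\le1$, this gives $\mathbb E[f(x_N)-f(x_0)]\ge1$ from every start.

The increments of $f(x_t)$ are bounded. The strong law for martingale differences, applied to blocks of $N$ steps, gives $\liminf_tf(x_t)/t\ge1/N$ almost surely. □
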